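\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\bar{X}}
\newcommand{\bx}{\bar{x}}
\newcommand{\Mp}{M_{\mathrm{plug}}}

\begin{document}

\title{Sharp Limits on the Estimation of Subclass Probabilities through
Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Matloff proposed estimating the probability of a class within a
subpopulation by fitting a binary regression model to $r$ labeled
observations and averaging the fitted probabilities over unlabeled ones.
One fit then serves for every subpopulation. This paper determines how
large the number $f$ of features can be before no single fit retains
root-$r$ accuracy, even with unlimited unlabeled data. For the logistic
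model with normal features, the limit is $f\sim4\pi^2\tau r/\log r$, where
$\tau$ is the mean conditional variance of the label. Below it, an explicit
fit attains Matloff's asymptotic variance for all subpopulations. Above
it, every fit and every imputation method has a polynomially larger bias
on some half-space. A lower bound with the same constant holds for all
standardized sub-Gaussian features. If the fit must itself belong to the
model, the limit falls to order $\sqrt r$, however the coefficients are
estimated. Among smooth links the probit is the only exception, and its
limit is of order $r$.
\end{abstract}

\section{Introduction}
\label{intro}

Unlabeled data are by now a standard aid in estimating a population
proportion. Matloff \cite{matloff} fitted a parametric classification
function to the labeled observations and averaged it over all the
observations. Later papers, such as \cite{zbc}, \cite{zb} and \cite{ppi},
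add a correction computed from labeled residuals, which protects against
a wrong model and against a large number of features. Finite-sample upper
and lower bounds for this kind of problem are given in \cite{mou}.

The corrections give up something that the original method had. In
Section 6 of \cite{matloff}, the class probability within a subclass $W$ of
the feature space is estimated by averaging the {\it same} fitted
probabilities over $W$. A residual correction must instead be recomputed,
from the labels, for each $W$.

For example, take the forest cover application discussed in
\cite{matloff}. An agency surveys some plots and publishes a map of fitted
probabilities. One user averages the map over high elevations, another
over land near roads, and a third over a region that the agency never
considered. The same thing happens when a data file is released with its
missing labels imputed. We would like each user to obtain an error of
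order $r^{-1/2}$, where $r$ is the number of labels. By \cite{matloff}, this
is so when the number $f$ of features is fixed. How far can that result be
pushed?

Let us describe the answer. Write $g$ for the conditional probability of
the class, $q=Eg(X)$ for its prior probability, and
\[
\tau=E[g(X)\{1-g(X)\}]=q(1-q)-\sigma ,
\]
where $\sigma=Var[g(X)]$ is the measure of potential improvement proposed
in Section 4 of \cite{matloff}. For normal features with known
distribution, the largest $f$ at which one fit can give root-$r$ accuracy
in every subclass is as follows.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
 & logistic link & probit link \\ \hline
fit belongs to the model & order $\sqrt r$ & order $r$ \\ \hline
fit is any function into $[0,1]$ & $\{4\pi^2\tau+o(1)\}\,r/\log r$ & order $r$ \\ \hline
\end{tabular}
\end{center}

\noindent
Here $\tau$ is taken at its smallest value over the parameter set. Each
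entry combines a construction with a lower bound over all estimators of
the stated kind. The two links, often treated as interchangeable, thus
behave quite differently. When $f$ is a small constant multiple of $r$, a
probit fit can have mean squared error $O(1/r)$ in every subclass, while
in the logistic model no fit is even uniformly consistent.

The reason is that the estimated linear predictor carries noise of
variance about $f/(\tau r)$, which blurs the link function. To be right on
average in every subclass, the fit must undo the blurring while staying
in $[0,1]$. A blurred probit curve is again a probit curve. The logistic
function has poles at $\pm i\pi$, and these determine exactly how well it
can be deblurred.

The closest earlier work is that of Bickel and Ritov \cite{br}, who asked
when one curve estimate can be plugged into many functionals. They showed
that in nonparametric models a rate-optimal curve estimate cannot do this
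for all bounded functionals. Our criterion is modeled on theirs, but our
model is parametric, and nothing is required of the fit except that it be a
probability. Conditions of the type $f^2=o(r)$ for maximum likelihood go
back to \cite{portnoy}, and the bias of logistic maximum likelihood for
$f\asymp r$ is found in \cite{sur}. These results concern a particular
estimator. Bias reduction allows larger dimensions \cite{kz}, recently up
to $f\log^2r=o(r)$ in some problems \cite{chang}, but it treats one
functional at a time. Li and Sur \cite{li} calibrate high-dimensional
classifiers, and the probit is special there too. Calibration, however,
concerns level sets of the fit rather than subclasses fixed in advance;
the constant fit $q$ is calibrated. To our knowledge the thresholds in the
table are new.

Several ingredients are borrowed. Stefanski \cite{stefanski} observed that
complex singularities prevent exactly unbiased estimation of a function
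of a normal mean, such as the logistic function. Our lower bound is a
quantitative development of that idea for binary data. Deconvolution with
a frequency cutoff is as in \cite{sc}, and the stability of the probit
under normal error is classical \cite{carroll}. Recovering regression
coefficients from moments of normal features follows \cite{brillinger}
and \cite{clm}.

Section \ref{frame} fixes the framework. Section \ref{lower} proves the
lower bound for the logistic model, and Section \ref{upper} constructs a
fit that attains it. Section \ref{plug} treats fits that belong to the
model, and Section \ref{probit} the probit link. Section \ref{dsc}
discusses what remains open.

\section{Basic Framework for Single-Fit Estimators}
\label{frame}

We consider one class, with indicator $Y\in\{0,1\}$. Let $X\in\R^f$ be the
feature vector, $\bX=(1,X^\top)^\top$ and $p=f+1$. The labeled data are $r$
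independent copies of $(X,Y)$, with
\[
P(Y=1\mid X=x)=g(x,\theta)=G(\theta^\top\bx),\qquad
\theta=(\alpha,\beta)\in\R\times\R^f .
\]
The {\it link} $G$ is a known distribution function, with $G'>0$ and with
bounded derivatives of every order. The main examples are
$\ell(z)=1/(1+e^{-z})$ and the standard normal distribution function $\Phi$.

The distribution of $X$ is taken to be known, which represents an unlimited
supply of unlabeled data. A {\it fit} is a measurable function
$\hat g(x)\in[0,1]$ of $x$, the labeled data, and any independent
randomization whose law does not involve $\theta$. It is a {\it plug-in
fit} if $\hat g=g(\cdot,\hat\theta)$ for some estimator
$\hat\theta\in\R^p$. For a Borel set $W$ put
\[
v_W=\int_W g(x,\theta)\,dP_X(x),\qquad \hat v_W=\int_W\hat g(x)\,dP_X(x).
\]
The subclass probability $q_W=P(Y=1\mid X\in W)$ and its estimator
$\hat q_W$ are obtained on dividing by $P(X\in W)$. By the Radon--Nikodym
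Theorem, every countably additive system of estimates with
$0\le\hat v_W\le P(X\in W)$ comes from a fit. The risk of a fit is
\[
R(\hat g,\theta)=\sup_W E_\theta(\hat v_W-v_W)^2 .
\]
The supremum is outside the expectation, since each user picks a subclass
without looking at the data. Any one subclass is easy to handle:
$r^{-1}\sum_iY_iI_W(X_i)$ has mean squared error at most $1/(4r)$ for every
$f$. The difficulty lies entirely in using one fit for all of them.

For the logistic link define
\[
\tau(\theta)=E\ell'(\theta^\top\bX),\quad
A(\theta)=E[\ell'(\theta^\top\bX)\bX\bX^\top],\quad
C_W=E[\ell'(\theta^\top\bX)\bX I_W(X)] .
\]
For fixed $f$ and $n$ observations in all, the estimator of $v_W$ in
\cite{matloff} has asymptotic variance
\begin{equation}
\label{matvar}
\frac1n Var[g(X,\theta)I_W(X)]+\frac1r\,C_W^\top A^{-1}C_W .
\end{equation}
Our concern is with the second term. Averaging a fit over $n-r$ unlabeled
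observations not used in fitting, rather than over $P_X$, adds between $0$
and $1/\{4(n-r)\}$ to its mean squared error.

By the {\it normal setting} we mean that $X\sim N(0,I_f)$ and that $\theta$
ranges over
\[
\Theta=\{\theta:(\alpha,|\beta|)\in K\},\qquad K=[a_1,a_2]\times[b_1,b_2],
\]
with $a_1<a_2$ and $0<b_1<b_2$ fixed. Any known nonsingular normal
distribution can be standardized to this form. In this setting let
\[
M(r,f)=\inf_{\hat g}\sup_{\theta\in\Theta}R(\hat g,\theta),
\]
and let $\Mp(r,f)$ be the same infimum over plug-in fits. Put
$\tau_*=\min_\Theta\tau(\theta)$, which does not depend on $f$.

Throughout, $Z$ is a standard normal variable, and $c,C$ are positive
constants that do not depend on $r$, $f$, $\theta$, $W$ or the fit. Two
elementary facts will be needed. First, let
$\Delta(\theta,x)=E_\theta\hat g(x)-g(x,\theta)$. Taking $W$ to be
$\{\Delta>0\}$ or $\{\Delta<0\}$ shows that
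\begin{equation}
\label{bias}
R(\hat g,\theta)^{1/2}\ \ge\ \sup_W|E_\theta\hat v_W-v_W|
\ \ge\ \tfrac12\int|\Delta(\theta,x)|\,dP_X(x).
\end{equation}
Second, Taylor's Theorem applied to the nonnegative functions $G$ and
$1-G$ gives $G'^2\le2\sup|G''|\min(G,1-G)$. So $\sqrt G$ and $\sqrt{1-G}$ are
Lipschitz. By subadditivity of squared Hellinger distance, the laws of the
labeled sample in the normal setting satisfy
\begin{equation}
\label{tv}
d_{TV}(P_\theta^r,P_{\theta'}^r)\le C\sqrt r\,|\theta-\theta'| .
\end{equation}
Comparing two intercepts at distance $cr^{-1/2}$, with $W=\R^f$, then gives
\begin{equation}
\label{oneoverr}
\Mp(r,f)\ge M(r,f)\ge c/r .
\end{equation}

\section{Lower Bounds for the Logistic Model}
\label{lower}

In this section $G=\ell$. We first show that along a line in the parameter
space, the mean of any fit is very close to a holomorphic function of
controlled growth.

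\begin{lemma}
\label{cont}
Fix a fit, a point $x$, vectors $\theta^*,u\in\R^p$, and $0<\eps\le1/5$. Let
$U=u^\top\bX$. There is a bounded holomorphic function $F$ on
$|\mathrm{Im}\,z|<7$ such that for all real $t$,
\begin{align}
|F(t)-E_{\theta^*+tu}\,\hat g(x)|&\le rP(|U|>\eps), \label{close}\\
|F(t+2\pi i)|&\le\exp\left\{\frac{2\pi^2r}{1-\pi^2\eps^2}\,
u^\top A(\theta^*+tu)\,u\right\}. \label{growth}
\end{align}
\end{lemma}

\begin{proof}
Let $U_j=u^\top\bX_j$, and let $\hat g_y(x)$ be the value of the fit when the
label vector is $y$. Define
\[
F(z)=E\left[1\{\max_j|U_j|\le\eps\}\sum_{y\in\{0,1\}^r}\hat g_y(x)
\prod_{j=1}^r\ell\big((2y_j-1)(\theta^{*\top}\bX_j+zU_j)\big)\right],
\]
the expectation being over the features and the randomization. Each
argument of $\ell$ has imaginary part less than $7\eps<\pi/2$ in absolute
value. There $\ell$ is holomorphic and $|\ell|\le1$, so $F$ is holomorphic and
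bounded. For real $z$ the product is the likelihood of $y$, which gives
(\ref{close}).

For real $a,b$ we have $|1+e^{a+ib}|^2=(1+e^a)^2-4e^a\sin^2(b/2)$. Hence for
$|b|\le2\pi\eps$,
\[
|\ell(a+ib)|+|\ell(-a-ib)|=\{1-4\ell'(a)\sin^2(b/2)\}^{-1/2}
\le1+\frac{\ell'(a)b^2}{2(1-\pi^2\eps^2)},
\]
by $\ell'\le1/4$ and $(1-w)^{-1/2}\le1+w/\{2(1-w)\}$. Now bound $\hat g_y$ by
1, so that the sum over $y$ factors. Take $b=2\pi U_j$ in factor $j$, and use
independence and $1+w\le e^w$. This gives (\ref{growth}).
\end{proof}

Such a function cannot be too close to $\ell$, because $\ell$ has a pole.

\begin{lemma}
\label{residue}
Let $F$ be bounded and holomorphic on $|\mathrm{Im}\,z|<7$. Let $\varphi$ be a
normal density with variance $s$, continued to the complex plane. Then for
$T>0$,
\begin{multline*}
\left|\int\{F(t)-\ell(t)\}e^{iTt}\varphi(t)\,dt
+2\pi i\,e^{-\pi T}\varphi(i\pi)\right|\\
\le e^{-2\pi T}e^{2\pi^2/s}\int\{1+|F(t+2\pi i)|\}\varphi(t)\,dt .
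\end{multline*}
\end{lemma}

\begin{proof}
Integrate $\{F(z)-\ell(z)\}e^{iTz}\varphi(z)$ around the rectangle with
corners $\pm L$ and $\pm L+2\pi i$. The only singularity inside is the pole
of $\ell$ at $i\pi$, where $\ell$ has residue 1. The vertical sides contribute
nothing as $L\to\infty$. On the top side, $\ell(t+2\pi i)=\ell(t)$ and
$|\varphi(t+2\pi i)|=e^{2\pi^2/s}\varphi(t)$.
\end{proof}

We can now prove the lower bound. It does not require normal features. For
instance, it covers independent keyword indicators, after standardization,
if their frequencies are bounded away from 0 and 1.

\begin{theorem}
\label{thmlower}
Suppose that $EX=0$, $EXX^\top=I$ and $Ee^{a^\top X}\le e^{k|a|^2}$ for all $a$,
with $k$ fixed. Let $r/f\to\infty$ and $r/f^2\to0$, let $|\theta_0|$ stay
bounded, and fix $\rho>0$. Then
\[
\inf_{\hat g}\ \sup_{|\theta-\theta_0|\le\rho}\ \sup_W|E_\theta\hat v_W-v_W|
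\ \ge\ \exp\left[-\{2\pi^2\tau(\theta_0)+o(1)\}\frac rf\right].
\]
\end{theorem}

\begin{proof}
Write $A=A(\theta_0)$ and $\tau=\tau(\theta_0)$, and fix a small $\eps>0$.
Constants depending on $\eps$ carry that subscript.

For a unit vector $a$, the variable $a^\top\bX$ has second moment 1 and
bounded fourth moment. By Cauchy--Schwarz, at least half of that second
moment comes from the event $|\theta_0^\top\bX|\le C$ if $C$ is large. So
the eigenvalues of $A$, and also $\tau$, lie in $[c,1/4]$.

We begin by finding points of high leverage. Let
$h(x)=\bx^\top A^{-1}\bx$. Then $E[\ell'(\theta_0^\top\bX)h(X)]=p$ and
$Eh(X)^2\le Cp^2$. The event $h<(1-\eps)p/\tau$ contributes at most
$(1-\eps)p$ to the first expectation. By Cauchy--Schwarz, its complement
therefore has probability at least $c\eps^2$. By Markov's Inequality, the
set
\[
S=\{x:\ (1-\eps)p/\tau\le h(x)\le C_\eps p,\ \ |\theta_0^\top\bx|\le C_\eps\}
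\]
has probability at least $c_\eps$ for a suitable $C_\eps$.

Give $\theta$ the prior $N(\theta_0,\eps^2A^{-1}/p)$. For $x\in S$ put
\[
u=A^{-1}\bx/h(x),\qquad t=\theta^\top\bx,\qquad\theta^*=\theta-tu .
\]
Since $Cov(\theta,t)=u\,Var(t)$, the variables $t$ and $\theta^*$ are
independent. The density $\varphi$ of $t$ has mean bounded by $C_\eps$ and
variance in $[\eps^2,C_\eps]$, so that $|\varphi(i\pi)|\ge c_\eps$. Also
$u^\top Au=1/h(x)$ and $|u|^2\le C/p$. It follows that
$E|\theta^*-\theta_0|^2\le C\eps^2+C_\eps/p$. Thus for large $r$ we have
$|\theta^*-\theta_0|\le C\eps$ with prior probability at least $1/2$.

Fix such $x$ and $\theta^*$. As $\ell'$ is 1-Lipschitz,
\begin{align}
u^\top A(\theta^*+tu)u
&\le\frac1{h(x)}+E\big[\{|(\theta^*-\theta_0)^\top\bX|+|tU|\}U^2\big]\nonumber\\
&\le\frac{\tau+C\eps}{f}+\frac{C(1+|t|)}{f^{3/2}} . \label{info}
\end{align}
Let $F$ be given by Lemma \ref{cont}. With $w=Crf^{-3/2}$, we have
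\[
\log\int e^{w(1+|t|)}\varphi(t)\,dt\le C_\eps(1+w+w^2)=o(r/f),
\]
because $r/f\to\infty$ and $r/f^2\to0$. So the right side in Lemma
\ref{residue} is at most $e^{\lambda-2\pi T}$ for large $r$, where
$\lambda=(2\pi^2\tau+C\eps)r/f$. Choose
\[
\pi T=\lambda+\eps r/f .
\]
Then $e^{\lambda-2\pi T}=o(e^{-\pi T})$. The error in (\ref{close}) is at most
$2re^{-c_\eps f}$, and this too is $o(e^{-\pi T})$, since $r/f$ and $\log r$ are
both $o(f)$. As $g(x,\theta^*+tu)=\ell(t)$, we conclude that
\begin{equation}
\label{key}
\int\Delta(\theta^*+tu,x)\,e^{iTt}\varphi(t)\,dt
=-2\pi i\,e^{-\pi T}\{\varphi(i\pi)+o(1)\},
\end{equation}
uniformly in the fit and in the chosen $x$ and $\theta^*$.

Take absolute values in (\ref{key}) and integrate over these $x$ and
$\theta^*$. This shows that the prior mean of $\int|\Delta(\theta,x)|\,dP_X(x)$
is at least $c_\eps e^{-\pi T}$. For small $\eps$, the prior probability of
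$|\theta-\theta_0|>\rho$ is at most $e^{-cf}=o(e^{-\pi T})$, and
$|\Delta|\le1$. So a bound of the same form holds at some $\theta$ with
$|\theta-\theta_0|\le\rho$. Apply (\ref{bias}) and let $\eps\to0$.
\end{proof}

The bias is not confined to small subclasses. If $P(X\in W)<1/2$, then
either the complement of $W$ or the whole space has at least half the bias
of $W$. Nor is it confined to irregular ones:

\begin{corollary}
\label{half}
In the normal setting, let $r/f\to\infty$ and $r/f^2\to0$. For every fit
there are $\theta\in\Theta$ and a half-space $W=\{x:\theta^\top\bx\le y\}$ with
\[
|E_\theta\hat v_W-v_W|\ge\exp[-\{2\pi^2\tau_*+o(1)\}r/f],
\]
where the $o(1)$ does not depend on the fit.
\end{corollary}

\begin{proof}
Take $(\alpha,b)$ in the interior of $K$, and let $\tau=E\ell'(\alpha+bZ)$. Hold
$\alpha$ fixed and give $\beta$ the prior $N(0,b^2I/f)$. For $x\ne0$ let
$u=(0,x/|x|^2)$, and let $\beta_\perp$ be the part of $\beta$ orthogonal to $x$.
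Then $t=\theta^\top\bx$ has the $N(\alpha,b^2|x|^2/f)$ density $\varphi_x$. It is
independent of $\beta_\perp$, which determines $\theta^*=\theta-tu$. Outside an
event of probability $C_\eps e^{-c_\eps f}$ for the pair $(x,\beta_\perp)$,
\begin{equation}
\label{good}
\big||x|^2/f-1\big|\le\eps,\qquad\big||\beta_\perp|-b\big|\le\eps .
\end{equation}
We have $\theta^\top\bX=\alpha+\beta_\perp^\top X+(t-\alpha)U$, where
$U\sim N(0,|x|^{-2})$ is independent of $\beta_\perp^\top X$. Hence
\[
u^\top A(\theta)u\le|x|^{-2}E\ell'(\alpha+|\beta_\perp|Z)+C|t-\alpha||x|^{-3}.
\]
Under (\ref{good}) this gives the final bound in (\ref{info}), and so gives
(\ref{key}). Moreover $\varphi_x(i\pi)$ is then within $C\eps$ of a fixed
nonzero number. For small $\eps$ we may therefore average (\ref{key}) without
cancellation. The prior mass outside $\Theta$ is at most $Ce^{-cf}$, so for
some $\theta\in\Theta$,
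\[
\left|\int e^{iTy}\,dB(y)\right|\ge ce^{-\pi T},\qquad
B(y)=\int_{\theta^\top\bx\le y}\Delta(\theta,x)\,dP_X(x).
\]
The range $|y|>T$ contributes at most $Ce^{-cT^2}$. By integration by parts,
the rest is at most $(2+2T^2)\sup|B|$. Thus $\sup|B|\ge cT^{-2}e^{-\pi T}$.
Let $\eps\to0$ and $\tau\to\tau_*$.
\end{proof}

Since these are bounds on bias, they also apply to imputation in a finite
file. Suppose a method looks at all the data and assigns values
$\hat Y_j\in[0,1]$ to the unlabeled observations $j=r+1,\dots,n$. Define
$\hat g(x)$ by putting $x$ in place of a randomly chosen unlabeled
observation and returning the value assigned to it. Then
$(n-r)^{-1}\sum_{j>r}\hat Y_jI_W(X_j)$ has the same mean as $\hat v_W$.

\section{Attaining the Bound, and Statistical Inference}
\label{upper}

From now on we work in the normal setting. The fit will apply a deblurred
version of $\ell$ to an estimated linear predictor. Recall that
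\begin{equation}
\label{fourier}
\ell(z)=\frac12+\int_0^\infty\frac{\sin(yz)}{\sinh(\pi y)}\,dy .
\end{equation}

\begin{lemma}
\label{deconv}
Fix $0<\eps<1/4$, on which constants may now depend. For $T\ge1$ let
$\bar s=2\pi(1-\eps)/T$, and for $s\ge0$ define
\[
\psi(z,s)=\frac12+\int_0^T\frac{\sin(yz)}{\sinh(\pi y)}\,
e^{\min(s,\bar s)y^2/2}\,dy .
\]
\begin{itemize}
\item[(a)] The functions $\psi,\psi_z,\psi_{zz}$ and the Lipschitz constant of
$\psi$ in $s$ are bounded by $C$. As $T\to\infty$, $\psi\to\ell$ and
$\psi_z\to\ell'$ uniformly in $(z,s)$.
\item[(b)] If $s\le\bar s$, then $|E\psi(z+\sqrt sZ,s)-\ell(z)|\le Ce^{-\pi T}$.
\item[(c)] For large $T$, we have $0\le\psi(z,s)\le1$ whenever $|z|\le\eps T$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $s\le\bar s$. Then $e^{sy^2/2}\le e^{\pi(1-\eps)|y|}$ for
$|y|\le T$. The function $(e^{\pi(1-\eps)y}-1)/\sinh(\pi y)$ is integrable on
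$(0,\infty)$ against $1$, $y$ and $y^2$. So (a) follows by subtracting
(\ref{fourier}), differentiating under the integral sign, and using
dominated convergence. Part (b) follows from (\ref{fourier}) and
$E\sin\{y(z+\sqrt sZ)\}=e^{-sy^2/2}\sin(yz)$.

For (c), it suffices to take $z\ge0$, as $\psi(-z,s)=1-\psi(z,s)$. Write
\[
2i\{\psi(z,s)-\tfrac12\}
=\mathrm{p.v.}\int_{-T}^T\frac{e^{iyz+sy^2/2}}{\sinh(\pi y)}\,dy ,
\]
and close the contour by a rectangle of height $3/2$. The pole at 0
contributes $i$, and the pole at $i$ contributes $-2ie^{-z-s/2}$. On the top
side $|\sinh\pi y|=\cosh(\pi\,\mathrm{Re}\,y)$, so that side contributes at most
$Ce^{-3z/2}$. The vertical sides contribute at most $Ce^{-\pi\eps T}$. Hence
\[
|\psi(z,s)-1+e^{-z-s/2}|\le Ce^{-3z/2}\qquad(0\le z\le\eps T).
\]
This proves (c) for $z$ above some constant $z_0$. On $[0,z_0]$ it follows from
the uniform convergence in (a).
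\end{proof}

The estimator of the linear predictor works for any link. Let
$\Lambda(\theta)=E_\theta[Y\bX]=(q,\mu)$. Normal integration by parts gives
$\beta=d\mu$, where $1/d=EG'(\theta^\top\bX)$. The map
\[
(\alpha,b)\mapsto\big(EG(\alpha+bZ),\ E[ZG(\alpha+bZ)]\big)
\]
has a symmetric positive definite Jacobian on $\R^2$, so it is a
diffeomorphism onto an open set. At $b=|\beta|>0$ its value is $(q,|\mu|)$,
with $|\mu|>0$. Thus near $K$, the pair $(\alpha,d)$ is a smooth function of
$(q,|\mu|^2)$. Multiplying by a cutoff, we obtain a smooth, compactly
supported $H=(H_1,H_2):\R^2\to\R^2$, depending only on $G$ and $K$, with
$H(q,|\mu|^2)=(\alpha,d)$ near $\Theta$. The map
\[
\Psi(q,\mu)=\big(H_1(q,|\mu|^2),\ H_2(q,|\mu|^2)\,\mu\big)
\]
then satisfies $\Psi(\Lambda(\theta))=\theta$ near $\Theta$. Its first two
derivatives are bounded in operator norm, uniformly in $f$.

Let $\tilde\theta$ be a pilot estimate computed from $r-m$ labeled
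observations. Using the other $m$, set $e_j=Y_j-g(X_j,\tilde\theta)$ and
\begin{gather}
\hat\Lambda=(\hat q,\hat\mu)=\Lambda(\tilde\theta)+\frac1m\sum_je_j\bX_j,
\qquad V=\frac1{m^2}\sum_je_j^2, \nonumber\\
(\hat\alpha,\hat d)=H(\hat q,|\hat\mu|^2-fV),\qquad
\hat\theta=(\hat\alpha,\hat d\hat\mu),\qquad\hat s=\hat d^2fV . \label{est}
\end{gather}
The next lemma says that $\hat\theta$ is essentially $\theta$ plus spherical
normal noise. In it, $O(a)$ denotes a variable whose $L^k$ norm is at most
$C_ka$ for each $k$, uniformly in $\theta\in\Theta$.

\begin{lemma}
\label{couple}
Let $f\le r$ and $m\ge r/2$. Then $|\hat\theta|\le C$ always. On an enlarged
probability space there is $N\sim N(0,I_f)$, independent of $V$, such that
$\theta^\circ=(\alpha,\beta+d\sqrt VN)$ and $s^\circ=d^2fV$ satisfy
\begin{equation}
\label{coupling}
|\hat\theta-\theta^\circ|=O(r^{-1/2}),\qquad\hat s-s^\circ=O(fr^{-3/2}).
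\end{equation}
Furthermore, with $\Lambda=\Lambda(\theta)$,
\begin{equation}
\label{linear}
|\hat\theta-\theta-D\Psi(\Lambda)(\hat\Lambda-\Lambda)|=O(\sqrt f/r).
\end{equation}
\end{lemma}

\begin{proof}
Note that $0<V\le1/m$. The function $H$ is bounded, and $\hat d\ne0$ forces
$|\hat\mu|^2\le C+fV\le C+2$. This bounds $|\hat\theta|$.

Condition on the pilot. Then $\hat\Lambda-\Lambda$ is the average of the $m$
vectors $e_j\bX_j$ minus their common mean. Let $\Pi$ be the projection onto
the span of $\beta$ and $\tilde\beta$. Since $\Pi$ has rank at most 2 and
$|e_j|\le1$, both $\hat q-q$ and $|\Pi(\hat\mu-\mu)|$ are $O(r^{-1/2})$. The
remaining part is
\[
(I-\Pi)(\hat\mu-\mu)=\frac1m\sum_je_j(I-\Pi)X_j .
\]
The vectors $(I-\Pi)X_j$ are independent of the pairs $(Y_j,\Pi X_j)$, which
determine the $e_j$. Given those pairs, the last display is exactly
$N(0,V(I-\Pi))$. With $N'$ an independent standard normal vector, set
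\[
N=V^{-1/2}(I-\Pi)(\hat\mu-\mu)+\Pi N' .
\]
This is standard normal given the pilot and the pairs, so it is
independent of $V$. We have
\[
|\hat\mu-\mu-\sqrt VN|=O(r^{-1/2}),\qquad|\hat\mu-\mu|=O(\sqrt{f/r}),
\]
and
\[
|\hat\mu-\mu|^2-fV=|\Pi(\hat\mu-\mu)|^2+V\{|(I-\Pi)N|^2-f\}=O(\sqrt f/r).
\]
Therefore
\begin{equation}
\label{norm}
|\hat\mu|^2-fV-|\mu|^2=2\mu^\top(\hat\mu-\mu)+O(\sqrt f/r)=O(r^{-1/2}),
\end{equation}
and so $\hat\alpha-\alpha$ and $\hat d-d$ are $O(r^{-1/2})$. Finally,
\[
\hat d\hat\mu-\beta=d(\hat\mu-\mu)+(\hat d-d)\mu+(\hat d-d)(\hat\mu-\mu),
\]
and the last term has norm $O(\sqrt f/r)$. These facts give
(\ref{coupling}). Expanding $H$ to first order, with remainder $O(1/r)$, and
using (\ref{norm}), we obtain (\ref{linear}).
\end{proof}

We can now locate the threshold.

\begin{theorem}
\label{thmmain}
Let $G=\ell$, and let $r\to\infty$ with $f/r\to0$. Then
\begin{equation}
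\label{rate}
\log\frac1{M(r,f)}=\{1+o(1)\}\min\left\{\log r,\ 4\pi^2\tau_*\frac rf\right\}.
\end{equation}
If $\limsup(f\log r)/r<4\pi^2\tau_*$, there is a fit for which
\begin{equation}
\label{eff}
\sup_{\theta\in\Theta}\sup_W
\left|r\,E_\theta(\hat v_W-v_W)^2-C_W^\top A^{-1}C_W\right|\to0 .
\end{equation}
If $\liminf(f\log r)/r>4\pi^2\tau_*$, then $M(r,f)\ge r^{-1+\delta}$ for some
$\delta>0$ and all large $r$.
\end{theorem}

\begin{proof}
The lower bound on $M$ in (\ref{rate}) comes from (\ref{oneoverr}) when the
minimum is $\log r$. Otherwise $f\ge cr/\log r$, and it comes from Corollary
\ref{half}. This also proves the last assertion.

For the construction, fix $0<\eps<1/4$ and set
\[
T=2\pi(1-2\eps)\tau_*r/f,\qquad r-m=\lceil\sqrt{rf}\,\rceil .
\]
Let $\tilde\theta$ be $\Psi$ applied to the pilot average of $Y_j\bX_j$. Define
\begin{equation}
\label{thefit}
\hat g(x)=\psi(\hat\theta^\top\bx,\hat s),\quad\text{truncated to }[0,1],
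\end{equation}
with $\hat\theta,\hat s$ from (\ref{est}). We claim that, uniformly in
$\theta\in\Theta$ and $W$,
\begin{equation}
\label{claim}
\big\|\hat v_W-v_W-C_W^\top A^{-1}(\hat\Lambda-\Lambda)\big\|_{L^2}
\le o(r^{-1/2})+Ce^{-\pi T}.
\end{equation}
Random remainders below are measured in $L^2$. Put
\[
\Gamma(\theta',s)=\int_W\psi(\theta'^\top\bx,s)\,dP_X(x).
\]

{\it Step 1: the noise level.} Since $\Psi$ is Lipschitz,
$E|\tilde\theta-\theta|^2\le Cf/(r-m)\to0$. The one-dimensional projections of
$Y\bX$ are uniformly sub-Gaussian. A union bound over a $1/2$-net of the
unit sphere therefore gives, for each fixed $a>0$,
\[
P(|\tilde\theta-\theta|>a)\le2\cdot5^pe^{-ca^2(r-m)}=o(1/r).
\]
Given the pilot, the $e_j^2$ are independent, lie in $[0,1]$, and have mean at
most $\tau+|\tilde\theta-\theta|^2$, where $\tau=\tau(\theta)=1/d$. The event
$s^\circ>\bar s$ implies $mV>(1+\eps)\tau m/r$, and $m/r\to1$. By Hoeffding's
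Inequality,
\begin{equation}
\label{level}
P(s^\circ>\bar s)=o(1/r).
\end{equation}

{\it Step 2: the truncation.} By Lemma \ref{deconv}(c), truncation occurs
only where $|\hat\theta^\top\bx|>\eps T$. As $|\hat\theta|\le C$ and $\psi$ is
bounded,
\[
|\hat v_W-\Gamma(\hat\theta,\hat s)|\le Ce^{-cT^2}\le Ce^{-\pi T}.
\]

{\it Step 3: replacing $\hat\theta$ by $\theta^\circ$.} Because
$E\bX\bX^\top=I$, we have $|E[\phi(X)\bX]|\le\{E\phi(X)^2\}^{1/2}$ for any
function $\phi$. So the gradient of $\Gamma$ in its first argument satisfies
\begin{equation}
\label{grad}
|\nabla\Gamma(\theta',s)-C_W|\le\sup|\psi_z-\ell'|+|\theta'-\theta| .
\end{equation}
The right side tends to 0 in $L^4$, uniformly on the segment joining
$\hat\theta$ to $\theta^\circ$. Also $\Gamma$ is Lipschitz in $s$. From
(\ref{coupling}),
\[
\Gamma(\hat\theta,\hat s)=\Gamma(\theta^\circ,s^\circ)
+C_W^\top(\hat\theta-\theta^\circ)+o(r^{-1/2}).
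\]

{\it Step 4: the fluctuation.} The Gaussian Poincar\'e Inequality states
that $Var\,\phi(N)\le E|\nabla\phi(N)|^2$ for continuously differentiable
$\phi$. Apply it, given $V$, to
$\phi(N)=\Gamma(\theta^\circ,s^\circ)-C_W^\top(\theta^\circ-\theta)$. By
(\ref{grad}) and $V\le1/m$,
\[
\Gamma(\theta^\circ,s^\circ)=E[\Gamma(\theta^\circ,s^\circ)\mid V]
+C_W^\top(\theta^\circ-\theta)+o(r^{-1/2}).
\]

{\it Step 5: the mean.} Given $V$, the variable $\theta^{\circ\top}\bx$ is normal
with mean $\theta^\top\bx$ and variance $s^\circ|x|^2/f$. The map
$w\mapsto E\psi(z+\sqrt wZ,s)$ is Lipschitz with constant $\sup|\psi_{zz}|/2$.
So replacing that variance by $s^\circ$ changes
$E[\Gamma(\theta^\circ,s^\circ)\mid V]$ by at most
\[
Cs^\circ E\big||X|^2/f-1\big|\le C\sqrt f/r .
\]
After the replacement, the conditional mean is within $Ce^{-\pi T}$ of $v_W$ if
$s^\circ\le\bar s$, by Lemma \ref{deconv}(b). It is bounded in any case, so by
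(\ref{level}) the event $s^\circ>\bar s$ contributes $o(r^{-1/2})$.

For the logistic link $D\Lambda=A$, and hence $D\Psi(\Lambda)=A^{-1}$. Steps
2--5 and (\ref{linear}) now give (\ref{claim}).

It remains to find the variance of the linear term, which has mean zero
given the pilot. Write $g$ and $\tilde g$ for $g(X,\theta)$ and
$g(X,\tilde\theta)$. Given the pilot, $e_j\bX_j$ has covariance matrix
\[
A+E[(g-\tilde g)^2\bX\bX^\top]-E[(g-\tilde g)\bX]\,E[(g-\tilde g)\bX]^\top,
\]
which is within $C|\tilde\theta-\theta|^2$ of $A$ in operator norm. Since
$|A^{-1}C_W|\le C$, the linear term has second moment
$\{C_W^\top A^{-1}C_W+o(1)\}/r$. Thus
\[
M(r,f)\le C/r+C\exp\{-4\pi^2(1-2\eps)\tau_*r/f\}
\]
for large $r$. As $\eps$ is arbitrary, (\ref{rate}) follows. If
$\limsup(f\log r)/r<4\pi^2\tau_*$, a small fixed $\eps$ makes
$e^{-\pi T}=o(r^{-1/2})$, and (\ref{claim}) gives (\ref{eff}).
\end{proof}

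Below the threshold, the usual confidence intervals are available. Suppose
$P(X\in W)$ is bounded away from zero. Then so is the first coordinate of
$C_W$, and with it $C_W^\top A^{-1}C_W$. Given the pilot, the linear term in
(\ref{claim}) is an average of independent variables with bounded third
moments. By Lyapunov's Theorem, $\hat q_W$ is asymptotically normal with mean
$q_W$ and variance $C_W^\top A^{-1}C_W/\{rP(X\in W)^2\}$. Both $A$ and $C_W$ are
Lipschitz in $\theta$, so they may be evaluated at $\hat\theta$ to obtain a
standard error.

\section{Assessing the Cost of Plugging In}
\label{plug}

The fit (\ref{thefit}) is not a logistic function, although the logistic
model is correct. One might hope to do as well with a bias-corrected or
penalized coefficient estimate, keeping the form used in \cite{matloff}. We
now show that this is impossible, for every link that is not a normal
distribution function.

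For $\xi=(a,b,s)\in\R^2\times[0,\infty)$, define the blurred curve
$G_\xi(z)=EG(a+bz+\sqrt sZ)$. On $L^1(\Phi)$ we use the norm
\[
\|\phi\|=\left[\int\Big\{\int_{-\infty}^y\phi\,d\Phi\Big\}^2d\Phi(y)\right]^{1/2}.
\]

\begin{lemma}
\label{geom}
Suppose $G$ is not a normal distribution function, and fix
$\xi_0=(\alpha_0,b_0,0)$ with $b_0>0$. Then for all $\xi$,
\[
\|G_\xi-G_{\xi_0}\|\ge c\min\{1,|\xi-\xi_0|\}.
\]
\end{lemma}

\begin{proof}
If not, there are $\xi_j\ne\xi_0$ with
$\|G_{\xi_j}-G_{\xi_0}\|/\min\{1,|\xi_j-\xi_0|\}\to0$. Passing to a
subsequence, we have three cases.

Suppose $\xi_j\to\xi_0$. With derivatives evaluated at $\alpha_0+b_0z$,
\[
G_\xi(z)-G_{\xi_0}(z)=(a-\alpha_0)G'+(b-b_0)zG'+\tfrac s2G''
+O\{(1+z^2)|\xi-\xi_0|^2\}.
\]
So $G'$, $zG'$ and $G''$ must be linearly dependent. Since $G'>0$, this makes
$G''/G'$ affine, and $G'$ is a normal density, a contradiction.

Suppose $\xi_j\to\xi\ne\xi_0$. Then $G_\xi=G_{\xi_0}$. As $G$ is strictly
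increasing, this forces $b>0$ and $s>0$. Let $\zeta$ have distribution $G$,
independently of $Z$, and put $k=b/b_0$. The equality of the two
distribution functions says that
\begin{equation}
\label{fixed}
\zeta\ \stackrel{d}{=}\ \alpha_0+(\zeta+\sqrt sZ-a)/k .
\end{equation}
The modulus $\chi$ of the characteristic function of $\zeta$ therefore obeys
$\chi(kt)=\chi(t)e^{-st^2/2}$. If $k=1$, then $\chi$ vanishes away from 0. If
$k<1$, then $\chi(k^j)\le e^{-s/2}$ for all $j\ge1$. Both contradict
continuity at 0. If $k>1$, iterating (\ref{fixed}) shows that $\zeta$ is
distributed as $k^{-j}\zeta$ plus a normal variable whose mean and variance
converge. So $\zeta$ is normal, again a contradiction.

Finally suppose $|\xi_j|\to\infty$. We may assume that the direction of
$(a_j,b_j,\sqrt{s_j})$ converges to a unit vector $(a,b,w)$. Then
$G_{\xi_j}(z)\to P(a+bz+wZ>0)$ for almost every $z$. By dominated
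convergence, this limit equals $G(\alpha_0+b_0z)$ almost everywhere. But it is
$\Phi\{(a+bz)/w\}$ if $w>0$, and takes only the values 0 and 1 if $w=0$.
Neither is possible.
\end{proof}

\begin{theorem}
\label{thmplug}
If $G$ is not a normal distribution function, then for $1\le f\le r$,
\[
c\left(\frac1r+\frac{f^2}{r^2}\right)\le\Mp(r,f)\le
C\left(\frac1r+\frac{f^2}{r^2}\right).
\]
\end{theorem}

\begin{proof}
For the upper bound, let $\bar\Lambda=r^{-1}\sum_jY_j\bX_j$ and plug in
$\Psi(\bar\Lambda)$. As a function of $\bar\Lambda$, the estimate $\hat v_W$ has
bounded gradient and Hessian, and it equals $v_W$ at $\Lambda$. The linear
term of its expansion has variance at most $C/r$. The remainder has second
moment at most $CE|\bar\Lambda-\Lambda|^4\le Cf^2/r^2$.

For the lower bound, by (\ref{oneoverr}) it is enough to obtain the term
$f^2/r^2$ for $f\ge2$. Fix $(\alpha_0,b_0)\in K$, and consider
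$\theta=(\alpha_0,\beta)$ with $|\beta|=b_0$. Given any estimator
$\hat\theta=(\hat\alpha,\hat\beta)$, let $\hat\beta_\perp$ be the part of
$\hat\beta$ orthogonal to $\beta$, and put
$\hat\xi=(\hat\alpha,\hat\beta^\top\beta/b_0,|\hat\beta_\perp|^2)$. For the
half-space $W=\{x:\beta^\top x\le b_0y\}$,
\[
\hat v_W-v_W=\int_{-\infty}^y(G_{\hat\xi}-G_{\xi_0})\,d\Phi .
\]
Square, take expectations, and average over $y$. Since
$|\hat\theta-\theta|^2\le|\hat\xi-\xi_0|^2+|\hat\xi-\xi_0|$, Lemma \ref{geom}
and Jensen's Inequality yield
\begin{equation}
\label{reduce}
R(\hat g,\theta)\ge E_\theta\|G_{\hat\xi}-G_{\xi_0}\|^2
\ge c\left[E_\theta\min\{1,|\hat\theta-\theta|^2\}\right]^2 .
\end{equation}

We finish with Assouad's argument. Let $\omega$ be uniform on
$\{-1,1\}^{f-1}$, and take
\[
\beta=\big(\delta\omega,\ \{b_0^2-(f-1)\delta^2\}^{1/2}\big),\qquad
\delta=c_0r^{-1/2}.
\]
Choose $c_0\le\min(1,b_0)$ so small that, by (\ref{tv}), changing one sign
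changes the law of the data by at most $1/2$ in total variation. Then each
event $\hat\beta_j\omega_j\le0$ has probability at least $1/4$. As
$(f-1)\delta^2\le1$, the quantity $\min\{1,|\hat\theta-\theta|^2\}$ is at least
$\delta^2$ times the number of these events that occur. Its mean is thus at
least $(f-1)\delta^2/4$ for some $\omega$. Substitute this in (\ref{reduce}).
\end{proof}

\section{The Case of the Probit Link}
\label{probit}

The exception in Theorem \ref{thmplug} is real. For the probit link,
deblurring amounts to inflating the coefficients, so it can be done exactly
and within the model. Other normal distribution functions reduce to $\Phi$
by a change of parameters.

\begin{theorem}
\label{thmprobit}
If $G=\Phi$, there is $c_1>0$ such that $\Mp(r,f)\le C/r$ whenever $f\le c_1r$.
For every link, there is $c_2$ such that $M(r,f)\ge c$ whenever $f\ge c_2r$.
\end{theorem}

\begin{proof}
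Use (\ref{est}) with $\tilde\theta=0$ and $m=r$, so that $V=1/(4r)$. Since $H$
is bounded, we can choose $c_1\le1$ so that $\hat s$ and $s^\circ$ never exceed
$1/2$. Take the plug-in fit with coefficient vector
\[
\hat\theta/\sqrt{1-\hat s}\,.
\]
This fit is $\psi(\hat\theta^\top\bx,\hat s)$, where now
$\psi(z,s)=\Phi(z/\sqrt{1-s})$. For $0\le s\le1/2$, the derivatives $\psi_z$,
$\psi_{zz}$ and $\psi_s$ are bounded, and $E\psi(z+\sqrt sZ,s)=\Phi(z)$ exactly.

Define $\Gamma$ as in the proof of Theorem \ref{thmmain}. It is Lipschitz in
both arguments, uniformly in $f$ and $W$. By (\ref{coupling}),
$E\{\hat v_W-\Gamma(\theta^\circ,s^\circ)\}^2\le C/r$. By the Poincar\'e
Inequality, $Var\,\Gamma(\theta^\circ,s^\circ)\le C/r$. The calculation in Step 5
gives $|E\Gamma(\theta^\circ,s^\circ)-v_W|\le C\sqrt f/r\le Cr^{-1/2}$. The first
assertion follows.

For the second, use the prior and notation from the proof of Corollary
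\ref{half}. Fix $x$ and $\beta_\perp$. By (\ref{tv}), $E_\theta\hat g(x)$ differs
from its value at $t=\alpha$ by at most $C\sqrt r\,|t-\alpha|/|x|$. Hence
\[
\int|\Delta(\theta^*+tu,x)|\,\varphi_x(t)\,dt\ \ge\
\inf_{w\in\R}\int|G(t)-w|\,\varphi_x(t)\,dt-C\sqrt{r/f}.
\]
The infimum is at least $c$ when $1/2\le|x|^2/f\le2$. That condition, and the
condition $\theta\in\Theta$, each fail with probability at most $Ce^{-cf}$. For
large $c_2$ the result now follows from (\ref{bias}).
\end{proof}

\begin{corollary}
Let $r\to\infty$ with $f/r\to\kappa$, where $0<\kappa<c_1$. For the probit link,
$M(r,f)$ and $\Mp(r,f)$ are of order $1/r$. For the logistic link, $M(r,f)$ is
bounded away from zero.
\end{corollary}

\begin{proof}
The first statement is Theorem \ref{thmprobit} with (\ref{oneoverr}). For the
second, suppose $M(r,f)\to0$ along a subsequence. Choose integers $L\to\infty$
with $L=o(\log\{1/M(r,f)\})$. Eventually $Lf\ge r$. Since labels can be
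discarded, $M(Lf,f)\le M(r,f)$. But (\ref{rate}) gives
$\log\{1/M(Lf,f)\}\le CL$, a contradiction.
\end{proof}

\section{Conclusions and Discussion}
\label{dsc}

We have found how far one set of fitted probabilities can be relied on for
all subclasses. In the form proposed in \cite{matloff}, the method keeps
root-$r$ accuracy only up to about $\sqrt r$ features, unless the link is
probit, and no change in the coefficient estimator alters this. By leaving
the logistic family, one can keep the labeled-data variance in
(\ref{matvar}) up to $4\pi^2\tau_*r/\log r$ features. No fit and no amount of
unlabeled data goes further.

The measure $\sigma$ of \cite{matloff} thereby has two roles. For a given
prior probability $q$, a larger $\sigma$ means a larger variance reduction from
unlabeled data. It also means a smaller $\tau=q(1-q)-\sigma$, and so a lower
limit on the number of features that one fit can support.

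Some limitations should be noted. The logistic threshold is asymptotic,
and at moderate sample sizes $4\pi^2\tau/\log r$ is not small. The more
practical message is that the bias of order $f/r$ in any logistic plug-in
fit can be removed, up to terms that are exponentially small in $r/f$ or
negligible beside the standard error. Also, our constructions use normal
features with a known distribution. Theorem \ref{thmlower} shows that no
standardized sub-Gaussian distribution permits a better constant, but we
have not shown that others attain it. Finally, for the probit link we have
found only the order of the threshold and of the risk. The critical value
of $f/r$ in that case remains to be determined.

\begin{thebibliography}{99}

\bibitem{ppi} A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan and
T. Zrnic. Prediction-powered inference. {\it Science} 382, 2023.

\bibitem{br} P. J. Bickel and Y. Ritov. Nonparametric estimators which can
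be ``plugged-in.'' {\it Annals of Statistics} 31, 2003.

\bibitem{brillinger} D. R. Brillinger. A generalized linear model with
``Gaussian'' regressor variables. In {\it A Festschrift for Erich L.
Lehmann}, Wadsworth, 1983.

\bibitem{carroll} R. J. Carroll, C. H. Spiegelman, K. K. G. Lan, K. T. Bailey
and R. D. Abbott. On errors-in-variables for binary regression models.
{\it Biometrika} 71, 1984.

\bibitem{chang} W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth
functional estimation in Banach spaces. arXiv:2604.01470, 2026.

\bibitem{clm} X. Chen, L. Liu and R. Mukherjee. Method-of-moments inference
for GLMs and doubly robust functionals under proportional asymptotics.
arXiv preprint, 2024.

\bibitem{kz} V. Koltchinskii and M. Zhilova. Efficient estimation of smooth
functionals in Gaussian shift models. {\it Annales de l'Institut Henri
Poincar\'e, Probabilit\'es et Statistiques} 57, 2021.

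\bibitem{li} Y. Li and P. Sur. Optimal and provable calibration in
high-dimensional binary classification: angular calibration and Platt
scaling. arXiv:2502.15131, 2025.

\bibitem{matloff} N. Matloff. Improved estimation of class prior
probabilities through unlabeled data. arXiv:1510.01422, 2015.

\bibitem{mou} W. Mou, M. J. Wainwright and P. L. Bartlett. Off-policy
estimation of linear functionals: non-asymptotic theory for semi-parametric
efficiency. arXiv:2209.13075, 2022.

\bibitem{portnoy} S. Portnoy. Asymptotic behavior of likelihood methods for
exponential families when the number of parameters tends to infinity.
{\it Annals of Statistics} 16, 1988.

\bibitem{stefanski} L. A. Stefanski. Unbiased estimation of a nonlinear
function of a normal mean with application to measurement error models.
{\it Communications in Statistics, Theory and Methods} 18, 1989.

\bibitem{sc} L. A. Stefanski and R. J. Carroll. Deconvoluting kernel density
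estimators. {\it Statistics} 21, 1990.

\bibitem{sur} P. Sur and E. J. Cand\`es. A modern maximum-likelihood theory
for high-dimensional logistic regression. {\it Proceedings of the National
Academy of Sciences} 116, 2019.

\bibitem{zbc} A. Zhang, L. D. Brown and T. T. Cai. Semi-supervised inference:
general theory and estimation of means. {\it Annals of Statistics} 47, 2019.

\bibitem{zb} Y. Zhang and J. Bradic. High-dimensional semi-supervised
learning: in search of optimal inference of the mean. {\it Biometrika} 109,
2022.

\end{thebibliography}

\end{document}
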